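# Minimax estimation of shape proportions from many noisy curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vocalization studies record thousands of frequency contours and compare groups through the proportions of upward, chevron, wave and other shapes. These proportions are commonly obtained by labelling each curve and counting the labels. The best possible accuracy is studied here for $M$ independent random curves of Hölder smoothness $s>3$, each observed at $n$ equally spaced points with Gaussian errors. It is assumed that the critical points of the derivative are uniformly nondegenerate, and that its critical and endpoint values have a sufficiently smooth joint density. For $M$ at most polynomial in $n$, the minimax error is shown to be

$$M^{-1/2}+(nM)^{-\frac{s-1}{2s+1}}+n^{-\frac{(s-1)(s-2)}{2s+1}},$$

up to an arbitrarily small power of $n$. A bias-corrected estimator attains this rate. For $s>4$ and large $M$, every method that counts labels assigned curve by curve is polynomially worse. Without nondegeneracy the gain disappears, and counting is rate optimal for the proportion of upward curves even when $M$ is exponential in a small power of $n$.

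*Keywords:* Bias correction; Curve classification; Functional data; Minimax rate; Shape identification

## 1. Introduction

The syllables of a mouse song are sorted into types according to the shapes of their frequency contours. Gao et al. (2020) developed a penalized spline method that identifies the shape of a noisy curve, and applied it in a study of 6273 syllables. Their biological conclusions rest on the percentages of each shape in two genotypes. Their theory, however, concerns a single curve. Labelling errors need not average out over many curves, and they may differ between groups whose syllables differ in length. This leads to the question of how accurately the percentages themselves can be estimated.

For one curve, qualitative features can be inferred by multiscale tests and confidence regions (Dümbgen and Spokoiny, 2001; Davies et al., 2009; Schmidt-Hieber et al., 2013). For many curves, the roles of the number of curves and the number of measurements are well understood for means and covariances (Cai and Yuan, 2011; Zhang and Wang, 2016). The distribution of a scalar parameter observed with noise has also been studied, for instance by Jochmans and Weidner (2024) and Lee and Kennedy (2026). None of these results covers a shape proportion. The shape is a discontinuous function of an infinite-dimensional object, and it is decided at locations that are unknown and vary from curve to curve.

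We determine the minimax rate for this problem. Consider shapes defined by the signs of $f'$, and curves of smoothness $s>3$. Assume that $f'$ has uniformly nondegenerate critical points, and that its critical and endpoint values have a sufficiently smooth density. The findings are as follows.

First, for Gaussian errors and polynomially many curves, the rate is

$$M^{-1/2}+(nM)^{-\frac{s-1}{2s+1}}+n^{-\frac{(s-1)(s-2)}{2s+1}}, \tag{1}$$

up to an arbitrarily small power of $n$. In the worst case, any labelling rule errs on a fraction of order at least $n^{-(s-1)/(2s+1)}$ of the curves. The last term of (1) is the $(s-2)$th power of that fraction.

Second, when $n$ exceeds an explicit power of $M$, the proposed estimator is asymptotically equivalent to the fraction computed from the true shapes. This power cannot be lowered, and it tends to zero as $s$ grows.

Third, counting labels assigned curve by curve leaves a worst-case bias of order at least $n^{-2(s-1)/(2s+1)}$, whatever the classifier. It therefore needs more than $M^{1/2}$ measurements per curve to reach the rate $M^{-1/2}$, however smooth the curves are.

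Fourth, nondegeneracy cannot be dropped. If flat derivatives are allowed, pooling does not improve on the single-curve rate for the proportion of upward curves, not even by a logarithmic factor.

Several tools are borrowed. Taylor expansion with sample splitting goes back to Ibragimov et al. (1986). Products of estimators at different resolutions appear in Kerkyacharian and Picard (1996) and Robins et al. (2008). Local polynomial fitting around a preliminary peak location was used by Belitser et al. (2012). The lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011), and the one for flat curves is a Gaussian counterpart of the lower bounds for noisy population recovery (Polyanskiy et al., 2017; De et al., 2020). To our knowledge, the rate (1) and the mechanism behind its last term are new.

Section 2 describes the estimator, and Section 3 states the results for shapes defined by a derivative of any order. Section 4 gives the consequences for comparing groups, and Section 5 concludes. Proofs are collected in Appendix A.

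## 2. Bias-corrected estimation of shape proportions

### 2.1. The proposed method

Let $f_1,\dots,f_M$ be independent random curves on $[0,1]$ with unknown law $P$. We observe

$$Y_{it}=f_i(t/n)+\varepsilon_{it},\qquad i=1,\dots,M,\quad t=1,\dots,n. \tag{2}$$

Fix an integer $q\ge0$ and write $u=f^{(q)}$. The *shape* of $f$ is the alternating word that lists the signs taken by $u$ from left to right. For $q=1$, upward is $+$, chevron is $+-$, and wave is ${+}{-}{+}$ or ${-}{+}{-}$. For $q=2$ the word describes convexity. Given a set $\mathcal S$ of words, let $\pi$ be the probability that the shape belongs to $\mathcal S$. Let $\bar\pi$ be the unobserved fraction of $f_1,\dots,f_M$ with this property.

Suppose that $u'$ has zeros $x_1<\dots<x_m$, and put $x_0=0$ and $x_{m+1}=1$. We call

$$T=\big(u(x_0),\dots,u(x_{m+1})\big)$$

the *turning values*. Since $u$ is monotone between these points, the indicator of $\mathcal S$ is a function $\Psi(T)$ that is constant on each open orthant of each $\mathbb R^{m+2}$.

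The method uses the smoothness $s$ and the constant $L$ of Section 3. Put $r=s-q>2$, and let $\ell$ be the largest integer below $r$. For a small $\eta\in(0,\min\{1,r-2\}/(2s+1)]$, define

$$h=n^{-\frac1{2s+1}},\quad \Delta=h^{r-1},\quad \omega=n^{-\eta},\quad \lambda=\Delta/\omega,\quad b_*=\max\big\{\lambda,(nM)^{-\frac1{2s+1}}\big\}.$$

Then $n^{-1/2}\le\lambda\le b_*\le h$. Here $h$ is the usual bandwidth for one curve, and $\Delta$ is the precision with which one curve reveals $x_k$. Also put $d_0=\lceil r\rceil$, $d_1=\lceil r/\eta\rceil$ and $D=d_0d_1$.

We compute a score $W$ from each curve. Split its measurements into subsamples $\nu=0,\dots,D$ according to $t$ modulo $D+1$. Fit a polynomial of degree $q+\ell$ by least squares to the points of subsample $\nu$ within distance $b$ of $z$. Denote its $(q+j)$th derivative at $z$ by $\hat u^{(j)}_{\nu,b}(z)$.

*Step 1: pilot.* Write $\hat u^{(j)}=\hat u^{(j)}_{0,h}$. Mark each $z\in\{0,1/n,\dots,1-1/n\}$ with $\hat u^{(1)}(z)\,\hat u^{(1)}(z+1/n)\le0$. Delete every mark that follows another mark by at most $1/\log n$. Call the remaining marks $z_1<\dots<z_{\hat m}$, and put $z_0=0$ and $z_{\hat m+1}=1$. Define

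$$\tilde T_k=\hat u^{(0)}(z_k)\quad(0\le k\le\hat m+1),\qquad w_k=\hat u^{(2)}(z_k)\quad(1\le k\le\hat m).$$

We set $W=0$ unless $\hat m\le m_0$, all $|\tilde T_k|\le2L$, and all $|w_k|\in[1/(2L),2L]$. Here $m_0$ is the bound on $m$ in Lemma 2.

*Step 2: polynomial approximation.* For $v=(v_1,\dots,v_\ell)$ near zero, let $G_w(v)$ be the critical value near $y=0$ of

$$p_{w,v}(y)=\frac{wy^2}{2}+\sum_{j=1}^{\ell}\frac{v_jy^j}{j!}.$$

Let $\tilde G_w$ be its Taylor polynomial of degree $d_1$ at $v=0$. Introduce the unknown quantities

$$v_{k0}=u(z_k)-\tilde T_k,\qquad v_{kj}=\lambda^{j-2}u^{(j)}(z_k)-w_k1\{j=2\},\quad 1\le j\le\ell, \tag{3}$$

$$\xi_k=v_{k0}+\lambda^2\tilde G_{w_k}(v_{k1},\dots,v_{k\ell}).$$

At the two endpoints we use only $v_{k0}$ and set $\xi_k=v_{k0}$. The vector $\xi$ approximates $T-\tilde T$.

Take a smooth symmetric kernel on $[-1,1]$ that integrates to one and has vanishing moments of orders $1,\dots,d_1$. Let $\Psi_\omega$ be the convolution of $\Psi$ with the corresponding product kernel of bandwidth $\omega$. Define

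$$Q=\sum_{1\le|\alpha|\le d_0}\frac{\partial^\alpha\Psi_\omega(\tilde T)}{\alpha!}\,\xi^\alpha. \tag{4}$$

*Step 3: correction.* With the estimator $\hat Q$ of $Q$ described below, the score and the proposed estimator are

$$W=\Psi_\omega(\tilde T)+\hat Q,\qquad \hat\pi=M^{-1}\sum_{i=1}^MW_i.$$

The score may fall outside $[0,1]$. Theorem 3 shows that this is unavoidable for an optimal average of scores when $r>3$ and $M$ is large.

### 2.2. Computational details

Expanding (4) writes $Q$ as a linear combination of products of at most $d_0$ *factors*. Each factor is either $v_{k0}$, or $\lambda^2$ times a monomial of degree between $1$ and $d_1$ in $v_{k1},\dots,v_{k\ell}$. A product thus contains at most $D$ occurrences of the variables (3). We assign a different subsample $\nu\ge1$ to each occurrence.

Put $b_l=2^{-l}h$, and let $l_*$ be the first $l\ge1$ with $b_l\le b_*$. For an occurrence $v=v_{kj}$, let $\hat v_l$ be obtained by substituting $\hat u^{(j)}_{\nu,b_l}(z_k)$ for $u^{(j)}(z_k)$ in (3). Then

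$$v=\hat v_0+\sum_{l=1}^{l_*-1}(\hat v_l-\hat v_{l-1})+(v-\hat v_{l_*-1}). \tag{5}$$

We call the summands the *blocks* of levels $0,\dots,l_*$. Only the last is unobservable. A block of level $l$ is assigned the *size*

$$b_l^r\quad\text{if }j=0,\qquad a_l=b_l^{r-1}/\lambda\quad\text{if }j\ge1.$$

Substitute (5) for each occurrence and multiply out. The size of a resulting term is the product of the sizes of its blocks and of its multipliers $\lambda^2$. We define $\hat Q$ as the sum, with their coefficients, of the terms whose size exceeds $b_*^r$.

All sizes are at most one, and $\lambda^2a_{l_*}\le\lambda b_*^{r-1}\le b_*^r$. Hence no retained term contains an unobservable block. The number of terms is bounded by a power of $\log n$.

## 3. Asymptotic properties

We use the following conditions, with $r=s-q>2$ and an integer $\beta\ge1$.

- **C1.** The errors are independent of each other and of the curves, and $E\exp(y\varepsilon_{it})\le\exp(\sigma^2y^2/2)$ for all real $y$.
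- **C2.** Almost surely, $f$ and its derivatives up to order $q+\ell$ are bounded by $L$, and $|u^{(\ell)}(x)-u^{(\ell)}(y)|\le L|x-y|^{r-\ell}$.
- **C3.** Almost surely, $|u'|+|u''|\ge1/L$ on $[0,1]$, and $|u'(0)|,|u'(1)|\ge1/L$.
- **C4.** For each $m$, the law of $T$ restricted to the event that $u'$ has $m$ zeros has a density on $\mathbb R^{m+2}$. This density and its partial derivatives up to order $\beta$ are bounded by $B$.

Let $\mathcal P$ be the set of laws satisfying C2–C4. Condition C3 is the usual curvature condition for locating an extremum, applied to $u$. It does not separate the shape classes, since a turning value may be arbitrarily close to zero. Condition C4 says that turning values vary smoothly across the population. The randomly perturbed templates in (A.6) are an example. Define

$$\rho_{n,M}=(nM)^{-\frac r{2s+1}}+n^{-\frac{r(r-1)}{2s+1}}.$$

Constants $c,C>0$ never depend on $n$, $M$ or $P$.

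**Theorem 1.** *Assume C1. For every $\epsilon>0$ there is an $\eta>0$ such that the following holds if $\beta\ge\lceil r/\eta\rceil$. For all large $n$, all $M\ge1$ and all $P\in\mathcal P$,*

*(I)* $\{E(\hat\pi-\bar\pi)^2\}^{1/2}\le C\big(n^{-\eta/2}M^{-1/2}+n^\epsilon\rho_{n,M}\big)$;

*(II)* $\{E(\hat\pi-\pi)^2\}^{1/2}\le C\big(M^{-1/2}+n^\epsilon\rho_{n,M}\big)$.

*Part (II) also holds for $\pi=E\Psi(T)$ with any bounded measurable $\Psi$.*

With $q=0$, the last statement covers the average range of the contours, another summary reported by Gao et al. (2020).

Call $\mathcal S$ *nontrivial* if, for some nonempty word $\tau$, it contains exactly one of $\tau$ and the word $\tau'$ obtained by appending two letters to $\tau$. The upward, downward, chevron, reverse chevron, wave and complex classes are all nontrivial.

**Theorem 2.** *Let the errors be independent $N(0,\sigma^2)$ with $\sigma>0$, and let $\mathcal S$ be nontrivial. Fix any $\beta$, and let $L$ and $B$ be sufficiently large. For all large $n$ and all $M\ge1$,*

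$$\inf_{\tilde\pi}\sup_{P\in\mathcal P}E|\tilde\pi-\pi|\ge c\Big\{M^{-1/2}+(nM)^{-\frac r{2s+1}}+\frac{n^{-\frac{r(r-1)}{2s+1}}}{(\log 2M)^{r}}\Big\},$$

*where the infimum is over all estimators.*

For $q=1$, Theorems 1–2 give (1). The last term has a simple origin. Pooling reveals features of $u$ at scales much finer than $h$. But each curve locates its own critical point only to within $\Delta$. An oscillation of wavelength somewhat below $\Delta$ has height about $\Delta^r$, and the data do not tell whether the critical points tend to fall on its crests or in its troughs.

The next result concerns hard or soft labels computed from one curve at a time. It includes the labels of Gao et al. (2020).

**Theorem 3.** *Under the assumptions of Theorem 2, for all large $n$ and every measurable $S:\mathbb R^n\to[0,1]$, writing $S=S(Y_{11},\dots,Y_{1n})$,*

*(I)* $\sup_{P\in\mathcal P}E|S-\Psi(T(f_1))|\ge c\,n^{-r/(2s+1)}$;

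*(II)* $\sup_{P\in\mathcal P}|ES-\pi|\ge c\,n^{-2r/(2s+1)}$.

An average of such labels retains the bias in (II) for every $M$. If $r>3$ and $\beta$ is large, this bias is polynomially larger than the bound in Theorem 1 once $M$ exceeds a suitable power of $n$.

Finally, we remove C3. Let $\mathcal P^\flat$ be the set of laws that satisfy C2 and under which $\min_xu(x)$ has a density bounded by $B$, together with its first $\beta$ derivatives. Put $\pi_+=P(\min_xu(x)>0)$. For $q=1$ this is the proportion of upward curves.

**Theorem 4.** *Let the errors be independent $N(0,\sigma^2)$ with $\sigma>0$. Fix any $\beta$ and $0<\zeta<1/(6s+3)$, and let $L$ and $B$ be sufficiently large. For all large $n$, uniformly over $1\le M\le\exp(n^\zeta)$,*

$$\inf_{\tilde\pi}\sup_{P\in\mathcal P^\flat}E|\tilde\pi-\pi_+|\asymp M^{-1/2}+\Big(\frac{\log n}{n}\Big)^{\frac r{2s+1}}.$$

*This rate is attained by counting labels.*

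## 4. Implications for vocalization studies

Standard comparisons of percentages treat the shapes as if they were observed. Theorems 1–3 show when this can be justified. Put

$$\theta_*=\max\Big\{\frac{2q+1}{2r},\ \frac{2s+1}{2r(r-1)}\Big\}.$$

**Corollary 1.** *Let $n=\lceil M^\theta\rceil$ with $\theta>0$, and let $M\to\infty$.*

*(I) Under C1, if $\theta>\theta_*$, $\eta$ is small enough and $\beta\ge\lceil r/\eta\rceil$, then $\sup_{P\in\mathcal P}M\,E(\hat\pi-\bar\pi)^2\to0$. In particular, $M^{1/2}(\hat\pi-\pi)$ converges in law to $N\{0,\pi(1-\pi)\}$ for each $P\in\mathcal P$.*

*(II) Under the assumptions of Theorem 2, no estimator has worst-case error $O(M^{-1/2})$ if $\theta<\theta_*$. No average of labels as in Theorem 3 has this error if $\theta<(2s+1)/(4r)$.*

This follows by inserting $n=\lceil M^\theta\rceil$ in the three theorems. Table 1 compares the two exponents.

**Table 1.** Exponents $\theta$ in $n=M^\theta$ for reaching the rate $M^{-1/2}$ when $q=1$.

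| Smoothness $s$ | 4 | 5 | 7 | 10 | $s\to\infty$ |
|---|---|---|---|---|---|
| Critical exponent $\theta_*$ | 3/4 | 11/24 | 1/4 | 1/6 | 0 |
| Necessary for counting labels | 3/4 | 11/16 | 5/8 | 7/12 | 1/2 |

Suppose that two independent groups each satisfy Corollary 1(I), with proportions strictly between zero and one. The usual two-sample test for proportions, applied to the corrected estimates, is then asymptotically valid even if the groups have different $n$ and different noise levels. Such differences occur in practice: the knocked-out mice in Gao et al. (2020) produced shorter syllables than their siblings.

## 5. Conclusion and discussion

For nondegenerate curves with smoothly distributed turning values, shape proportions can be estimated much more accurately than individual shapes can be identified. The gain is limited by the precision with which each curve locates its critical points. It vanishes for the upward class when derivatives may be flat.

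The results have limitations. The bounds in Theorems 1–2 differ by a factor $n^\epsilon$ and a power of $\log M$, and a smaller $\epsilon$ requires a larger $\beta$. The sharp rate for small $\beta$ is left open. The estimator uses $s$ and $L$, its constants may be large, and we have not examined its finite-sample performance. Dependence among syllables from the same animal is not covered.

## Appendix A. Proof of Theorems 1–4

### A.1. Notations

We take $n$ large throughout. We write $X\preceq X'$ if $X\le Cn^{\kappa\eta}X'$, where $\kappa$ depends only on $s$ and $q$, while $C$ may also depend on $\eta$. Any fixed power of $\log n$ is thus absorbed. Let $E_*$ denote expectation given $f$ and subsample $0$, and put $\|X\|_*=(E_*X^2)^{1/2}$.

For lower bounds we use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). If two populations give laws of the data at total variation distance at most $1-c$, then the minimax absolute error is at least $c/2$ times the difference between their proportions. A bounded Kullback–Leibler divergence is sufficient for this.

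### A.2. Some useful lemmas

The lemmas are proved in A.7.

**Lemma 1.** *Assume C1–C2. Let $n^{-1/2}/2\le b\le1/2$, $z\in[0,1]$ and $0\le j\le\ell$. Given $f$, the estimator $\hat u^{(j)}_{\nu,b}(z)$ has bias at most $Cb^{r-j}$, and its centered version is sub-Gaussian with parameter $Cb^{r-j}(h/b)^{s+1/2}$.*

**Lemma 2.** *Under C1–C3, $m$ is bounded by a constant $m_0$. For every $A>0$ there is an event $\mathcal E$, determined by $f$ and subsample $0$, with $P(\mathcal E^c\mid f)\le n^{-A}$ and the following property. On $\mathcal E$, the checks in Step 1 are passed, $\hat m=m$, and*

$$|z_k-x_k|\le C\Delta\sqrt{\log n},\qquad |v_{k0}|\le Ch^r\sqrt{\log n},\qquad |v_{kj}|\le C\omega\sqrt{\log n}\quad(j\ge1).$$

**Lemma 3.** *The Taylor coefficients of $G_w$ up to order $d_1$ are bounded uniformly over $|w|\in[1/(2L),2L]$, and $G_w(0)=0$. On $\mathcal E$, we have $|T_k-\tilde T_k-\xi_k|\le C\lambda^r$ and $|\xi_k|\preceq h^r$.*

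**Lemma 4.** *Suppose that two laws for $w\in[0,1]$ have the same moments of orders below $J$. Then the corresponding mixtures of $N(\mu w,1)$ are at total variation distance at most $e^{2\mu^2}2^{-J}$.*

**Lemma 5.** *For every $J\ge1$, there are two laws for $Z\in\{0,\dots,6J^2\}$ that have the same moments of orders below $J$ and whose values of $P(Z=0)$ differ by at least $2/3$.*

### A.3. Proof of Theorem 1

Put $\delta=W-\Psi(T)$. We bound its mean and its second moment.

**(1) Smoothing.** Derivatives of $\Psi_\omega$ of order $d$ are bounded by $C\omega^{-d}$. Move the convolution from $\Psi$ to the density of $T$, which has bounded support. Condition C4 and the vanishing moments give

$$|E\{\Psi_\omega(T)-\Psi(T)\}|\le C\omega^{d_1}\le Cn^{-r}\le Cb_*^r. \tag{A.1}$$

For a shape indicator, $\Psi_\omega(T)=\Psi(T)$ unless some $|T_k|\le\omega$. Hence

$$E\{\Psi_\omega(T)-\Psi(T)\}^2\le C\omega. \tag{A.2}$$

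**(2) Expansion.** Steps (2)–(4) take place on $\mathcal E$. By Lemma 3 and Taylor's theorem,

$$|\Psi_\omega(T)-\Psi_\omega(\tilde T)-Q|\le C\lambda^r/\omega+C(\max_k|\xi_k|/\omega)^{d_0+1}\preceq\lambda^r+h^{r(d_0+1)}\preceq b_*^r. \tag{A.3}$$

Also $|\Psi_\omega(T)-\Psi_\omega(\tilde T)|\preceq h^r$. The coefficients of the products in $Q$ are at most $C\omega^{-d_0}\preceq1$, because $d_0$ does not depend on $\eta$.

**(3) Bias of $\hat Q$.** We have $b_l\ge\lambda/2$ for $l\le l_*$. Thus, for $j\ge1$,

$$\lambda^{j-2}b_l^{r-j}=a_l(\lambda/b_l)^{j-1}\le Ca_l.$$

Note also that $a_0=\omega$. By Lemmas 1–2, every block $X$ of level $l$ satisfies

$$|E_*X|\le C\sqrt{\log n}\;\mathrm{size}(X),\qquad \|X\|_*\le C\sqrt{\log n}\;\mathrm{size}(X)\,(h/b_l)^{s+1/2}. \tag{A.4}$$

The blocks within a term use different subsamples, so they are independent under $E_*$. Each discarded term therefore has conditional mean $\preceq b_*^r$ in absolute value. All terms together sum to $Q$, and their number is at most a power of $\log n$. It follows that $|E_*\hat Q-Q|\preceq b_*^r$.

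**(4) Second moment of $\hat Q$.** Consider the part $F$ of a retained term that comes from one factor, and write its size as $\gamma^r$. All sizes are at most one, so $\gamma>b_*\ge\lambda$. We claim that

$$\|F\|_*\preceq\gamma^r(h/\gamma)^{s+1/2}=n^{-1/2}\gamma^{-q-1/2}. \tag{A.5}$$

If $F$ is a block of $v_{k0}$, then $\gamma=b_l$ and this is (A.4).

Otherwise, $F$ is $\lambda^2$ times a product of blocks of levels $l_1,\dots,l_d$. Put $a=a_{l_1}\cdots a_{l_d}$, so that $\gamma^r=\lambda^2a$. Since $(b_l/h)^{r-1}=a_l/\omega\ge a_l$, we have

$$\prod_{e=1}^d\frac h{b_{l_e}}\le a^{-1/(r-1)}.$$

Since $\gamma\ge\lambda$,

$$a=\frac{\gamma^r}{\lambda^2}\ge\frac{\gamma^{r-1}}\lambda=\omega\Big(\frac\gamma h\Big)^{r-1}.$$

The product of the ratios $h/b_{l_e}$ is therefore at most $\omega^{-1/(r-1)}h/\gamma$. Independence and (A.4) now give (A.5). The $d$ blocks contribute only a power of $\log n$, so the exponent $\kappa$ does not depend on $d$.

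A retained term has between $1$ and $d_0$ factors, and the product of their values of $\gamma$ exceeds $b_*$. Multiplying (A.5) over the factors and summing over the terms gives

$$\|\hat Q\|_*\preceq n^{-1/2}b_*^{-q-1/2}=b_*^r\,(nb_*^{2s+1})^{-1/2}\le M^{1/2}b_*^r.$$

**(5) Conclusion.** Outside $\mathcal E$, either $W=0$ or the checks in Step 1 are passed. Lemma 1 then gives $\|W\|_*\le n^{C'}$, where $C'$ does not depend on $A$. For large $A$, the event $\mathcal E^c$ contributes at most $b_*^{2r}$ to $E|\delta|$ and to $E\delta^2$.

The definition of $b_*$ implies $h^r\le M^{1/2}b_*^r$. Combining (A.1)–(A.3) with steps (3)–(4), we obtain

$$|E\delta|\preceq b_*^r,\qquad E\delta^2\le C\omega+Cn^{\kappa\eta}Mb_*^{2r}.$$

The curves are independent. Applying these bounds to each of them,

$$E(\hat\pi-\bar\pi)^2\le C\omega/M+Cn^{\kappa\eta}b_*^{2r},$$

after enlarging $\kappa$. Since $b_*^r\le n^{r\eta}\rho_{n,M}$, a small $\eta$ proves (I). Part (II) follows from $E(\bar\pi-\pi)^2\le1/M$. For a general bounded $\Psi$, replace the right side of (A.2) by $C$. ∎

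### A.4. Proof of Theorem 2

**A family of populations.** After changing the sign of $f$ or complementing $\mathcal S$, we may assume that $\tau$ contains $+$, that $\tau\in\mathcal S$, and that $\tau'\notin\mathcal S$.

Choose a smooth function $u_0$ with sign sequence $\tau$ that satisfies C3, equals $(x-1/2)^2$ near $1/2$, and has all its other turning values nonzero. For each of its critical points and endpoints, let $\chi_k$ be a smooth function equal to one near that point and zero near the others. Let $F$ and $F_k$ be $q$-fold antiderivatives of $u_0$ and $\chi_k$. We use

$$f=F+\sum_kU_kF_k+H. \tag{A.6}$$

The $U_k$ are independent with a smooth symmetric density $p$. This density is supported in a small fixed interval and is a positive constant near zero. The perturbation $H$ is independent of them. In every choice below, $H$ has bounded Hölder norm of order $s$, and $H^{(q)}\to0$ in $C^2$ as $n\to\infty$, uniformly in $M$.

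For large $L$, conditions C2–C3 hold. The critical points of $u$ do not depend on the $U_k$, and each $T_k$ equals $U_k$ plus a turning value of $u_0+H^{(q)}$. Thus C4 holds for large $B$.

Write the turning value near $1/2$ as $T_\circ=U_\circ+t(H)$. The shape is $\tau$ if $T_\circ>0$ and $\tau'$ if $T_\circ<0$. Since $t(H)\to0$ uniformly,

$$\pi=1/2+p(0)\,E\,t(H). \tag{A.7}$$

When only the law of $H$ is varied, we may reveal the $U_k$. The data then reduce to noisy values of $H$.

Fix smooth compactly supported functions $\psi_0,\psi_1$ with $\psi_0^{(q)}(y)=1$ and $\psi_1^{(q)}(y)=y$ on $[-1,1]$. Put $\psi_{e,b}(x)=b^s\psi_e\{(x-1/2)/b\}$. For $b\ge1/n$,

$$\sum_{t=1}^n\psi_{e,b}(t/n)^2\le Cnb^{2s+1}. \tag{A.8}$$

It suffices to prove the three lower bounds separately.

**(1) The first term.** Take $H=0$, and multiply the law of the curve by the density $1\pm M^{-1/2}T_\circ$. Conditions C2–C4 are preserved. The two proportions differ by $M^{-1/2}E|U_\circ|$, and the divergence between the laws of $M$ curves is bounded.

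**(2) The third term.** Let $J=\lceil\log_2M\rceil+J_0$ for a large constant $J_0\ge3$, and put $b=\Delta/J$. Let $Z$ be binomial$(J,1/2)$, conditioned to be even in one population and odd in the other. The $J$th difference annihilates polynomials of degree below $J$. Hence $w=Z/J$ has the same moments of orders below $J$ in both populations.

With $y=x-1/2$, take

$$H(x)=-2w\,\psi_{1,h}(x)+b^s\varpi^{-q}\cos(\varpi y/b-q\varpi/2),$$

where $\varpi=3.14159\ldots$ For $|y|\le h$,

$$u_0+H^{(q)}=y^2-2w\Delta y+b^r\cos(\varpi y/b).$$

The derivative of this function vanishes at $y=w\Delta=Zb$. By strict convexity, this is its only critical point near zero. Consequently,

$$t(H)=-w^2\Delta^2+(-1)^Zb^r.$$

The second moments of $w$ agree, so by (A.7) the proportions differ by $2p(0)b^r$.

The cosine term is deterministic and common to both populations. By (A.8), each curve therefore supplies one observation from $N(\mu w,1)$ with $|\mu|\le C$. By Lemma 4, the total variation distance for all $M$ curves is at most $CM2^{-J}\le1/2$. This gives the bound $c(\Delta/\log2M)^r$.

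**(3) The second term.** Put $b=(nM)^{-1/(2s+1)}$. If $b<1/n$, then $b\log2M\le C(\log n)/n\le C\Delta$, and part (2) already gives the bound. Otherwise, compare $H=0$ with $H=\psi_{0,b}$ for every curve. By (A.8), the divergence is at most $CMnb^{2s+1}=C$. The values of $t(H)$ are $0$ and $b^r$, and (A.7) completes the proof. ∎

### A.5. Proof of Theorem 3

In (A.6), take $H=w\psi_{0,h}$, where $w=\pm1$ with equal probabilities. Then $T_\circ=U_\circ+wh^r$ and $ET_\circ=0$. Put $I=1\{T_\circ>0\}$.

The event $\{|U_\circ|\le h^r/2\}$ has probability $p(0)h^r$. On it, $I=1\{w=1\}$ and $|T_\circ|\ge h^r/2$. Given the $U_k$, the laws of the data under $w=1$ and $w=-1$ have bounded divergence by (A.8). The conditional mean of $|S-I|$ on this event is therefore at least $c$. Thus

$$E|S-I|\ge ch^r,\qquad E\big(|T_\circ|\,|S-I|\big)\ge ch^{2r}.$$

The first inequality proves (I).

For (II), multiply the law of the curve by $1\pm T_\circ$. This gives two populations in $\mathcal P$. Because $0\le S\le1$, the variables $T_\circ$ and $S-I$ never have the same strict sign. Hence

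$$E_+(S-I)-E_-(S-I)=2E\{T_\circ(S-I)\}=-2E\big(|T_\circ|\,|S-I|\big).$$

One of the two biases is at least $ch^{2r}$ in absolute value. ∎

### A.6. Proof of Theorem 4

**Upper bound.** Use Lemma 1, without splitting the sample, at bandwidth $b=(\log n/n)^{1/(2s+1)}$. By a union bound over the grid, the minimum of the estimates differs from $\min u$ by at most $Cb^r$ with probability at least $1-1/n$. Label the curve by the sign of this minimum. The density of $\min u$ is bounded, so the label is wrong with probability at most $Cb^r$. The average label has error at most $C(M^{-1/2}+b^r)$.

**Lower bound.** Let $U$ have the density $p$ of A.4. The term $M^{-1/2}$ follows from the curves $Ux^q/q!$, with $p$ tilted as in A.4(1).

For the other term, put $b=(c_0\log n/n)^{1/(2s+1)}$ for a small $c_0$, and $K=\lfloor1/b\rfloor$. Choose a smooth $\psi$ supported in $(0,1)$ with $\min\psi^{(q)}=-1$. Put $J=\lceil2n^\zeta\rceil$ and $N=6J^2$, so that $N\le K/2$.

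Draw $Z$ from one of the two laws in Lemma 5. Then draw a uniformly random subset $\mathcal I\subset\{0,\dots,K-1\}$ of size $Z$, and set

$$f(x)=\frac{Ux^q}{q!}+\sum_{k\in\mathcal I}b^s\psi(x/b-k).$$

Here $\min u=U-b^r1\{Z\ge1\}$. Both populations belong to $\mathcal P^\flat$, and their values of $\pi_+$ differ by at least $2p(0)b^r/3$.

Reveal $U$. Given $\mathcal I$, the likelihood ratio against pure noise is $\prod_{k\in\mathcal I}(1+e_k)$. Under pure noise, the $e_k$ are independent and centered, with variances at most

$$V=\exp(Cnb^{2s+1})=n^{Cc_0}.$$

Expand the product and average over $\mathcal I$. For a set $\mathcal A$ of size $d$, the coefficient of $\prod_{k\in\mathcal A}e_k$ is $E(Z)_d/(K)_d$, where $(\cdot)_d$ is the falling factorial. These coefficients agree in the two populations for $d<J$. By orthogonality, the squared $L_2$ distance between the two likelihood ratios is at most

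$$\sum_{d=J}^N\binom KdV^d\frac{N^{2d}}{(K)_d^2}\le\sum_{d\ge J}\Big(\frac{2eVN^2}{KJ}\Big)^d=\sum_{d\ge J}\Big(\frac{72eVJ^3}K\Big)^d.$$

Since $3\zeta<1/(2s+1)$, a small $c_0$ makes the last ratio tend to zero. The total variation distance for one curve is then at most $2^{-J}$. For $M$ curves it is at most $M2^{-J}\to0$. ∎

### A.7. Proof of Lemmas 1–5

**Proof of Lemma 1.** After rescaling the window by $b$, the normalized Gram matrix approximates that of the monomials on an interval containing $[0,1]$ or $[-1,0]$. Its eigenvalues are therefore bounded away from zero. The estimator is linear, with at most $Cnb$ nonzero weights, each bounded by $C/(nb^{q+j+1})$. It is exact for polynomials of degree $q+\ell$. Taylor's theorem gives the bias. The sub-Gaussian parameter is

$$Cn^{-1/2}b^{-q-j-1/2}=Cb^{r-j}(h/b)^{s+1/2}. \qquad ∎$$

**Proof of Lemma 2.** By C2–C3, there is a $\delta_0>0$ with the following property. Whenever $|u'(z)|\le1/(2L)$, the interval $[z-\delta_0,z+\delta_0]$ lies in $(0,1)$, and $|u''|\ge1/(4L)$ on it. The zeros of $u'$ are thus $\delta_0$-separated, which bounds $m$. Moreover, any $z$ with $|u'(z)|$ sufficiently small is within $4L|u'(z)|$ of a zero.

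Let $\mathcal E$ be the event that

$$|\hat u^{(j)}(z)-u^{(j)}(z)|\le Ch^{r-j}\sqrt{\log n}$$

for $j=0,1,2$ and all $z\in\{0,1/n,\dots,1\}$. By Lemma 1 and a union bound, it has the required probability if $C$ is large.

On $\mathcal E$, every mark satisfies $|u'(z)|\le C\Delta\sqrt{\log n}$, so it lies within $C\Delta\sqrt{\log n}$ of a zero. Conversely, $\hat u^{(1)}$ changes sign within this distance of each zero. Exactly one mark per zero survives the deletion. The checks are passed because $|u|\le L$ and $1/L\le|u''(x_k)|\le L$.

Finally,

$$|v_{k1}|\le\frac{C\Delta\sqrt{\log n}}{\lambda},\qquad |v_{k2}|\le Ch^{r-2}\sqrt{\log n},\qquad |v_{kj}|\le L\lambda\quad(j\ge3).$$

The restriction on $\eta$ gives $h^{r-2}\le\omega$ and $\lambda\le h\le\omega$. ∎

**Proof of Lemma 3.** For $v$ in a fixed small neighborhood of zero, $p_{w,v}$ is strictly convex or strictly concave on $[-1,1]$ and has one critical point there. By the implicit function theorem, $G_w(v)$ is smooth in $(w,v)$. Compactness gives uniform bounds on its derivatives, and clearly $G_w(0)=0$.

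The endpoint coordinates satisfy $T_k=\tilde T_k+\xi_k$ exactly. For an interior $k$, put $v_k=(v_{k1},\dots,v_{k\ell})$. On $\mathcal E$, Taylor's theorem gives

$$u(z_k+\lambda y)=u(z_k)+\lambda^2p_{w_k,v_k}(y)+O(\lambda^r),\qquad|y|\le1.$$

By Lemma 2, this window contains $x_k$, and $u''$ has the sign of $w_k$ throughout it. Take minima over $|y|\le1$ if $w_k>0$, and maxima otherwise. This yields

$$T_k=u(z_k)+\lambda^2G_{w_k}(v_k)+O(\lambda^r).$$

Replacing $G$ by $\tilde G$ changes the right side by at most $C(\omega\sqrt{\log n})^{d_1+1}\le Cn^{-r}\le C\lambda^r$. Lastly, $|\xi_k|\le C(h^r\sqrt{\log n}+\lambda^2)\preceq h^r$, since $r>2$. ∎

**Proof of Lemma 4.** Relative to $N(0,1)$, the density of $N(\mu w,1)$ is $\sum_d(\mu w)^d\mathrm{He}_d/d!$. The Hermite polynomials $\mathrm{He}_d$ are orthogonal, with squared norms $d!$. The squared $L_2$ distance between the two mixture densities is therefore at most

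$$\sum_{d\ge J}\frac{\mu^{2d}}{d!}\le4^{-J}e^{4\mu^2}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Lemma 5.** We use the following result of Nisan and Szegedy (1994). A real polynomial that is within $1/3$ of $1\{z=0\}$ at $z=0,\dots,N$ has degree at least $\sqrt{N/6}$.

Take $N=6J^2$. By linear programming duality, there is a signed measure on $\{0,\dots,N\}$ with total absolute mass one that annihilates polynomials of degree below $J$ and has mass at least $1/3$ at zero. Its positive and negative parts each have mass $1/2$. Doubling them gives the two laws. ∎
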